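# Wealth as Memory: The Exact Cost of Feedback Policies in Risk–Reward Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network policies for withdrawal and allocation problems often observe only time and current wealth, even when the objective depends on the whole path. We determine what this restriction can cost. Let $\alpha_m$ be the infimum of the levels $a$ for which a dense set of portfolios has a period-$m$ return law with absolutely continuous mass at most $a$. For independent atomless returns and avoidable depletion, the largest loss relative to history-dependent strategies, over continuous objectives with values in $[0,1]$, is exactly $1-\prod_{m=2}^M(1-\alpha_m)$. The loss can vanish even when almost every portfolio has a return density. The same mechanism affects training on resampled data. With $N$ observations and smoothing bandwidth $h\to0$, the optimal feedback value is consistent for all objectives if and only if $Nh\to\infty$, whatever the number of assets. If $Nh\to0$, it converges to the history-dependent value instead.

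**Keywords.** feedback policies, neural networks, path-dependent objectives, singular measures, bootstrap

**MSC2020.** 93E20, 68T07, 91G10, 28A80, 62G09

## 1 Introduction

Many multi-period investment problems are solved by representing the policy as a neural network (NN) and optimizing it over simulated or resampled return paths [3, 12, 16]. Chen and Dang [3] study two-step policies, in which a withdrawal is followed by an allocation, and establish convergence as network capacity and sample size grow. Their objectives may depend on the entire path, but their policies observe only time and current wealth. The limit is therefore the optimal *feedback* value, which need not be the value available to an investor who remembers the past.

For time-additive objectives the two values agree [1]. For other objectives they can differ, as finite-state examples show [6, 9]. A real-valued state, however, can itself carry information. Witsenhausen [18] used rounding of the state to signal through Gaussian noise. Bismut [2] and Sandell and Athans [14] embedded messages in the low-order digits of controls that are observed without noise.

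The two-step structure raises a question between these cases. The withdrawal is noiseless, so it can write the past into the digits of wealth at negligible cost. Wealth is then multiplied by a random return whose law the investor selects. *How much of the message survives, and for which return laws is current wealth as good as the full history?*

The question also matters when returns have a density, because resampling replaces their law by a discrete one. Optimal costs are known to be continuous in an observation channel under total variation, but not under weak convergence [19]. Kernel smoothing of $N$ observations of $k$ risky returns converges in total variation exactly when $h\to0$ and $Nh^k\to\infty$ [4]. Reppen and Soner [12] show that large networks become anticipative on a fixed finite set of training paths. The effect studied here concerns exact expectations under the resampling law, so neither more simulated paths nor a freshly resampled test set removes it.

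Our contributions are the following.

- We compute the worst-case loss of feedback policies for any number of assets (Theorem 4.4). It is determined by the Lebesgue decomposition of the return of a Baire-generic portfolio. The upper bound holds for all independent return laws, with or without depletion.
- For i.i.d. returns with avoidable depletion, feedback loses nothing for any objective if and only if a dense set of portfolios has a singular return (Corollary 4.5). Neither Hausdorff dimension nor the behavior of almost every portfolio decides this (Section 5.1).
- For the smoothed bootstrap, we replace the sufficient condition $Nh^k\to\infty$ by the necessary and sufficient condition $Nh\to\infty$. Below this threshold we identify the limit. Without smoothing, networks of width linear in $N$ approach that limit to any fixed accuracy, although the scenario tree has $N^M$ leaves (Theorem 5.1).

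We know of no earlier result of these forms. Besides signaling, we borrow two classical ideas: almost every translate of a singular measure is singular to it (cf. [17]), and singularity is a $G_\delta$ property (cf. [15]).

## 2 Problem formulation

### 2.1 Intervention times and returns

Decisions are made at times $t_0<\dots<t_M$, where $M\ge2$. The gross returns $Y_1,\dots,Y_M$ of $d\ge2$ assets are independent random vectors in $(0,\infty)^d$. Portfolios lie in the simplex $\Delta\subset\mathbb R^d$. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the total variation norm, and $x_\pm=\max(\pm x,0)$. The measure $\lambda(dx)=dx/x$ on $(0,\infty)$ is invariant under dilations.

### 2.2 State, admissible controls, and controlled dynamics

We use the decumulation dynamics of [3]. Fix $0\le q_{\min}<q_{\max}$ and $w_0>q_{\min}$, and set
$$Q=q_{\max}-q_{\min},\qquad \operatorname{range}(x)=(\min(q_{\max},x)-q_{\min})_+ .$$
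Let $X_m$ and $Z_m$ be wealth before and after the withdrawal $q_m$, and let $A_m$ be the vector of amounts invested. Given $u_m\in[0,1]$ and $p_m\in\Delta$, and starting from $X_0=w_0$,
$$
\begin{aligned}
q_m&=q_{\min}+\operatorname{range}(X_m)\,u_m, & Z_m&=X_m-q_m,\\
A_m&=(Z_m)_+\,p_m, & X_{m+1}&=\langle A_m,Y_{m+1}\rangle-(Z_m)_-\,Y^{(d)}_{m+1}.
\end{aligned}\tag{2.1}
$$
There is no allocation at $t_M$.

A *strategy* chooses $(u_m,p_m)$ as a Borel function of $(X_0,\dots,X_m)$. It is *continuous* if these functions are. A *feedback policy* is a strategy of the form $u_m=u(t_m,X_m)$, $p_m=p(t_m,Z_m)$.

### 2.3 Risk–reward objective

The performance vector is $S=((X_m)_{m\le M},(q_m)_{m\le M},(A_m)_{m<M})$. It records amounts rather than weights, since weights have no effect after depletion. An *objective* is a bounded continuous function $H$ of $S$. Let $V^{\rm hist}(H)$ and $V^{\rm fb}(H)$ be the suprema of $\mathbb E H(S)$ over strategies and over feedback policies. The *worst-case loss* is
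$$\Lambda=\sup_{0\le H\le1}\big(V^{\rm hist}(H)-V^{\rm fb}(H)\big).$$
Auxiliary variables and moment dependence are discussed in Remark 4.6.

### 2.4 Characteristics of the return laws

**Definition 2.1 (Generic absolutely continuous mass).** Let $a_m(p)$ be the mass of the absolutely continuous part of the law of $\langle p,Y_m\rangle$. Set
$$\alpha_m=\inf\big\{a\ge0:\ \{p:a_m(p)\le a\}\text{ is dense in }\Delta\big\},\qquad \pi=\prod_{m=2}^M(1-\alpha_m).$$

Two further quantities enter the lower bound. Let $c$ be the mass of the nonatomic part of the law of $Y_1$. Define $\underline X_0=w_0$ and $\underline X_{m+1}=(\underline X_m-q_{\min})\min_iY^{(i)}_{m+1}$, and let
$$\rho=\mathbb P\big(\min_{m\le M}\underline X_m\le q_{\min}\big).$$
This bounds the probability of depletion under minimal withdrawals. We call depletion *avoidable* if $\rho=0$. This holds if $q_{\min}=0$, or if returns are bounded away from zero and $w_0$ is large. In all cases, $\rho\to0$ as $w_0\to\infty$.

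## 3 Neural network policies

As in [3], an *NN policy* obtains $u$ and $p$ from two sigmoid networks of fixed depth, followed by a sigmoid and a softmax output map, respectively. Let $V^{(n)}(H)$ be the optimal value over NN policies of width $n$. The following standard argument needs no optimizer and no continuity of the target policy.

**Lemma 3.1.** *Let $\varepsilon>0$.*

*(a) For every strategy there is a continuous strategy with the same performance vector with probability at least $1-\varepsilon$.*

*(b) For every feedback policy there is an NN policy whose performance vector differs by at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*In particular, $V^{(n)}(H)\uparrow V^{\rm fb}(H)$ for every objective $H$.*

A proof is given in Appendix A. Thus $\Lambda$ is also the worst-case loss of networks of unlimited width.

## 4 Loss analysis

### 4.1 Storing the history in wealth

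Write $S^\sigma$ for the performance vector of a strategy $\sigma$. For $B\ge1$, let $\Gamma_B$ be the event that every component of every $Y_m$ is at most $B$.

**Lemma 4.1 (Coding).** *Let $\sigma$ be a continuous strategy, $\varepsilon>0$ and $B\ge1$. There is $\theta>0$, independent of the return laws, with the following property. Let $s_2,\dots,s_M\in[0,1]$. Suppose that for each $m\ge2$ and a dense set of $p\in\Delta$ there is a Borel set $C\subset(0,\infty)$ with*
$$\lambda(C)\le\theta,\qquad \mathbb P(\langle p,Y_m\rangle\in C)\ge s_m .\tag{4.1}$$
*Then some feedback policy satisfies*
$$\mathbb P(|S-S^\sigma|\le\varepsilon)\ \ge\ \prod_{m=2}^M s_m-\mathbb P(\Gamma_B^c)-\varepsilon .$$

*Proof.* **Step 1: Stability.** On $\Gamma_B$, wealth under any strategy stays in a fixed interval $[-D,D]$. Let $q^\sigma_m,p^\sigma_m,A^\sigma_m$ denote the decisions of $\sigma$ as functions of the wealth history. They are uniformly continuous on $[-D,D]^{m+1}$. By induction in (2.1), there is $\delta'>0$ such that, on $\Gamma_B$, any controlled path satisfying
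$$|q_m-q^\sigma_m(X_0,\dots,X_m)|\le\delta',\qquad |A_m-A^\sigma_m(X_0,\dots,X_m)|\le\delta'\tag{4.2}$$
at all decision times has $|S-S^\sigma|\le\varepsilon$.

Choose $0<\delta<\min(Q,w_0-q_{\min})$ with $(D+3)\delta\le\delta'$ and $2B^M\delta\le\delta'$. Then choose $0<\eta<\delta/4$ such that $q^\sigma_m$ and $A^\sigma_m$ change by at most $\delta$ when each argument moves by at most $\eta$ within $[-D,D]$.

Suppose $X_\tau\le q_{\min}+\delta$ at some index $\tau$. On $\Gamma_B$ we then have $(X_m-q_{\min})_+\le B^{m-\tau}\delta$ for $m\ge\tau$. Hence *all* admissible decisions satisfy (4.2) from $\tau$ on.

**Step 2: Finitely many histories.** Partition $(q_{\min}+\delta,D]$ into finitely many cells of length at most $\eta$, and fix a point in each. A *node* of level $m\in\{0,\dots,M\}$ is a sequence $v=(I_1,\dots,I_m)$ of cells. Its representative history $x^v=(x_0,\dots,x_m)$ consists of $x_0=w_0$ and the chosen points.

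The post-withdrawal wealth $z_v^\circ=x_m-q_m^\sigma(x^v)$ lies in
$$[(x_m-q_{\max})_+,\ x_m-q_{\min}],$$
an interval of length greater than $\delta$. Choose a nondegenerate compact subinterval $J_v$ whose points are within $\delta$ of $z^\circ_v$ and more than $\eta$ from both endpoints.

Consider any history whose entries lie in the cells of $v$, and any $z\in J_v$. The withdrawal $X_m-z$ lies in the interior of the admissible interval and is within $\eta+2\delta$ of the withdrawal of $\sigma$. If $|p-p_m^\sigma(x^v)|\le\delta$, then $zp$ is within $(D+2)\delta$ of the holdings of $\sigma$. These decisions therefore satisfy (4.2).

Let $n_0$ be the number of nodes, let $\ell=\min_v\lambda(J_v)$, and put $\theta=\varepsilon\ell/n_0^2$. Nothing so far depends on the return laws.

**Step 3: A random code.** For each node $v$ of level $m\in\{1,\dots,M-1\}$, choose $p_v$ within $\delta$ of $p^\sigma_m(x^v)$ and a set $C_v$ satisfying (4.1) for $Y_{m+1}$. For the single node $\varnothing$ of level $0$, choose any $p_\varnothing$ within $\delta$ of $p_0^\sigma(w_0)$, and set $C_\varnothing=(0,\infty)$.

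Draw points $z_v\in J_v$ from the normalized restrictions of $\lambda$, independently of each other and of the returns. Let $F$ be the event that
$$z_v\langle p_v,Y_{m+1}\rangle\in z_{v'}C_{v'}$$
for two distinct nodes $v,v'$ of some common level $m<M$. Given $z_{v'}$ and $Y_{m+1}$, this inclusion confines $z_v$ to a dilate of $C_{v'}$. It therefore has probability at most $\theta/\ell$. Summing over pairs, we can fix pairwise distinct values $z_v$ for which $\mathbb P(F)\le\varepsilon$.

**Step 4: The policy.** At $t_0$, withdraw $w_0-z_\varnothing$. At $t_m$ with $m\ge1$, suppose that wealth $x$ lies in a cell $I$ and belongs to $z_vC_v$ for exactly one node $v$ of level $m-1$. Then withdraw $x-z_{(v,I)}$. Otherwise withdraw $q_{\min}$. Set $p(t_m,z_v)=p_v$ for nodes of level $m$, and let $p$ be constant elsewhere. This is an admissible feedback policy.

Compare it with the strategy that remembers the node $v_m$ containing its own history and plays $(z_{v_m},p_{v_m})$. That strategy does so until the first index $\tau$ at which wealth lies in no cell, with $\tau=\infty$ if there is none. Let $E$ be the event that
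$$\langle p_{v_{m-1}},Y_m\rangle\in C_{v_{m-1}}\qquad\text{for all }2\le m\le\min(\tau,M).$$
The event $\{\tau\ge m\}$ and the node $v_{m-1}$ are determined by earlier returns. Hence $\mathbb P(E)\ge\prod_m s_m$.

On $E\setminus F$, induction shows that the feedback policy identifies the previous node correctly and makes the same decisions before $\tau$. On $\Gamma_B$, $\tau\le M$ implies $X_\tau\le q_{\min}+\delta$. Steps 1 and 2 now give $|S-S^\sigma|\le\varepsilon$ on $(E\cap\Gamma_B)\setminus F$. ∎

### 4.2 Loss of the history

For the converse, we need absolute continuity to hold uniformly on an open set of portfolios. For $L\ge1$, let $\nu_L$ be the restriction of $L\lambda$ to $[1/L,L]$.

**Lemma 4.2 (Local domination).** *Suppose $\beta=0$ or $0<\beta<\alpha_m$. There are a nonempty relatively open set $O\subset\Delta$ and $L\ge1$ such that, for each $p\in O$, the law of $\langle p,Y_m\rangle$ dominates a measure $\zeta_p\le\nu_L$ of mass $\beta$.*

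*Proof.* Assume $\beta>0$, and let $\mu_p$ be the law of $\langle p,Y_m\rangle$. By regularity of finite Borel measures,
$$\|\mu_p\wedge\nu_L\|=\inf_g\Big\{\mathbb E\big[1-g(\langle p,Y_m\rangle)\big]+\int g\,d\nu_L\Big\},\tag{4.3}$$
where $g$ ranges over continuous functions into $[0,1]$. Thus $\|\mu_p\wedge\nu_L\|$ is upper semicontinuous in $p$. It increases to $a_m(p)$ as $L\to\infty$.

Since $\beta<\alpha_m$, we have $a_m>\beta$ on some nonempty open set. This set is covered by the closed sets $\{p:\|\mu_p\wedge\nu_L\|\ge\beta\}$, $L\in\mathbb N$. By Baire's theorem, one of them has nonempty interior $O$. Take $\zeta_p$ to be a multiple of $\mu_p\wedge\nu_L$. ∎

The next objective asks the investor to hold portfolios in these open sets and to report $X_1$ through the final withdrawal.

**Lemma 4.3 (Recall test).** *For every $\varepsilon>0$ there is an objective $0\le H\le1$ with*
$$V^{\rm hist}(H)\ge1-\rho-\varepsilon,\qquad V^{\rm fb}(H)\le1-c+c\pi+2\varepsilon .$$

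*Proof.* **Step 1: The objective.** For $m=2,\dots,M$, choose $\beta_m$ as in Lemma 4.2 with $\prod_m(1-\beta_m)\le\pi+\varepsilon$. We obtain open sets $O_m$ and a common $L$. Pick $\bar p_{m-1}\in O_m$.

Let $\mu'$ be the nonatomic part of the law of $Y_1$. For $y\ne y'$, the set $\{p\in\Delta:\langle p,y-y'\rangle=0\}$ is Lebesgue null in $\Delta$. The diagonal is $\mu'\otimes\mu'$-null. By Fubini's theorem, there is $\bar p_0$ such that the image of $\mu'$ under $\langle\bar p_0,\cdot\rangle$ has no atoms. Put $\bar A_0=(w_0-q_{\min})\bar p_0$.

Consider the strategy that withdraws $q_{\min}$ and holds $\bar p_m$ for $m<M$. Its wealth is at least $\underline X_m$ as long as the latter has stayed above $q_{\min}$. Hence there is $0<b<\min(1,Q)$ such that, with probability at least $1-\rho-\varepsilon$,
$$b\le X_m-q_{\min}\le1/b\qquad(m=1,\dots,M).\tag{4.4}$$

For $1\le m<M$, choose a continuous function $\varphi_m:[0,\infty)^d\to[0,1]$ that equals $1$ on $\{z\bar p_m:b\le z\le1/b\}$ and vanishes outside $\{zp:b/2<z<2/b,\ p\in O_{m+1}\}$. Let $f:\mathbb R\to(q_{\min},q_{\min}+b)$ be continuous and strictly increasing. For $0<\eta<|\bar A_0|$, put $T_\eta(x)=(1-|x|/\eta)_+$ and
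$$H=T_\eta(A_0-\bar A_0)\,\prod_{m=1}^{M-1}\varphi_m(A_m)\;T_\eta\big(q_M-f(X_1)\big).$$
On the event (4.4), the final withdrawal $f(X_1)$ is admissible and gives $H=1$. This proves the first inequality for every such $\eta$.

**Step 2: Blind guesses fail.** Define
$$\kappa(\eta)=\sup\Big\{\mu'\big(y:|q-f(\langle A,y\rangle)|\le\eta\big):\ q\in\mathbb R,\ |A-\bar A_0|\le\eta\Big\}.$$
Then $\kappa(\eta)\to0$ as $\eta\to0$. Otherwise there would be $\eta_j\to0$, $A_j\to\bar A_0$ and $q_j$ for which these masses stay bounded below. The $q_j$ would be bounded, and so would converge to some $q$ along a subsequence. The reverse Fatou lemma would give $\mu'(y:f(\langle\bar A_0,y\rangle)=q)>0$, contradicting the choice of $\bar p_0$.

**Step 3: Feedback policies.** Fix a feedback policy. We may assume that its deterministic initial holdings satisfy $|A_0-\bar A_0|\le\eta$, so that $X_1=\langle A_0,Y_1\rangle$. Wealth is a Markov chain. For this chain started from $X_m=x$, and for a target $\bar q$, set
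$$G_m(x,\bar q)=\mathbb E_{m,x}\Big[\prod_{j=m}^{M-1}\varphi_j(A_j)\,T_\eta(q_M-\bar q)\Big],\qquad g_m(\bar q)=\int G_m(x,\bar q)\,\nu(dx),$$
where $\nu=\nu_{2L/b}$.

Whenever $\varphi_{m-1}(A_{m-1})>0$, Lemma 4.2 and dilation invariance split the conditional law of $X_m$ into a measure dominated by $\nu$ and a remainder of mass $1-\beta_m$. Therefore
$$G_{m-1}(x,\bar q)\le g_m(\bar q)+(1-\beta_m)\sup_{x'}G_m(x',\bar q).$$
Since $G_M\le1$, iteration gives
$$G_1(x,\bar q)\le\pi+\varepsilon+\sum_{m=2}^Mg_m(\bar q).\tag{4.5}$$

Under $\mathbb P_{m,x}$, the law of $q_M$ does not depend on $\bar q$. Fubini's theorem thus yields
$$\int g_m\big(f(\langle A_0,y\rangle)\big)\,\mu'(dy)\le\|\nu\|\,\kappa(\eta).$$
We use (4.5) on the nonatomic part of the law of $Y_1$, and $G_1\le1$ on the rest, to obtain
$$\mathbb EH\le\mathbb E\,G_1(X_1,f(X_1))\le1-c+c(\pi+\varepsilon)+M\|\nu\|\kappa(\eta).$$
The measure $\nu$ depends neither on the policy nor on $\eta$. Taking $\eta$ small completes the proof. ∎

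### 4.3 The worst-case loss

**Theorem 4.4.** *(i) For every strategy $\sigma$ and every $\varepsilon>0$, some NN policy satisfies*
$$\mathbb P(|S-S^\sigma|\le\varepsilon)\ge\pi-\varepsilon.$$

*(ii) We have $c(1-\pi)-\rho\le\Lambda\le1-\pi$. In particular, if $Y_1$ has no atoms and depletion is avoidable, then*
$$\Lambda=1-\prod_{m=2}^M(1-\alpha_m).$$

*Proof.* (i) By Lemma 3.1(a), we may assume that $\sigma$ is continuous. For $\varepsilon'>0$, the portfolios with $a_m(p)\le\alpha_m+\varepsilon'$ are dense. For each of them, a Lebesgue null set carrying the singular part of the return law satisfies (4.1) with $s_m=(1-\alpha_m-\varepsilon')_+$. Apply Lemma 4.1 with $B$ large and with small tolerances, and then apply Lemma 3.1(b).

(ii) Let $0\le H\le1$ and let $\sigma$ be a strategy. By (i),
$$\mathbb EH(S^\sigma)-V^{\rm fb}(H)\le1-\pi+\varepsilon+\mathbb E\sup_{|s-S^\sigma|\le\varepsilon}|H(s)-H(S^\sigma)|.$$
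The last term tends to zero with $\varepsilon$ by dominated convergence. This gives the upper bound. The lower bound follows from Lemma 4.3. ∎

**Corollary 4.5.** *Suppose returns are i.i.d. and depletion is avoidable. Then $V^{(n)}(H)\to V^{\rm hist}(H)$ for every objective $H$ if and only if $\langle p,Y_1\rangle$ has a singular law for a dense set of $p\in\Delta$.*

*Proof.* Write $\alpha$ for the common value of the $\alpha_m$. Atoms project to atoms, so $c\ge\alpha$. By Theorem 4.4, $\Lambda=0$ if and only if $\alpha=0$.

A dense set of singular portfolios clearly gives $\alpha=0$. Conversely, if $\alpha=0$, the sets $\{p:\|\mu_p\wedge\nu_L\|<1/j\}$ with $L,j\in\mathbb N$ are dense. They are open by (4.3). Their intersection is the set of singular portfolios, which is dense by Baire's theorem. ∎

**Remark 4.6 (Other criteria and dependent returns).** For criteria $\sup_\xi\mathbb EH(\xi,S)$, such as CVaR, the upper bound applies to each $\xi$ and hence to the supremum. If $\pi=1$, part (i) gives approximation in probability, so the bounded continuous moment-dependent criteria of [3] also incur no loss.

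When all $s_m=1$, the proof of Lemma 4.1 does not use independence, because $\mathbb P(E)=1$ by a finite union bound. Thus feedback loses nothing under any finitely supported return process, including the block bootstrap used in [16].

## 5 Examples and resampled returns

### 5.1 Examples

In this subsection, returns are i.i.d. and $q_{\min}=0$.

**One risky asset and cash.** Every portfolio other than cash has the same absolutely continuous mass $\alpha$ as the risky return. If that return has no atoms, then $\Lambda=1-(1-\alpha)^{M-1}$. For the Kou returns used in [3], $\Lambda=1$. This is a worst case over objectives. The particular mean–CVaR criterion computed in [3] is time-additive for fixed $\xi$ and incurs no loss.

**Two Cantor assets.** Let $d=2$ and $Y=(\frac12+U_{1/4},\frac12+U_{1/3})$. Here the components are independent, and $U_a$ has the natural law on the central Cantor set of ratio $a$. The joint law is Ahlfors regular of dimension $\frac12+\frac{\log2}{\log3}>1$, so it has finite $1$-energy. Almost every projection of such a measure has an $L^2$ density [7, Thm. 9.7].

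However, Nazarov, Peres and Shmerkin [10, Thm. 4.1] prove that $U_{1/4}+sU_{1/3}$ is singular for a dense set of $s>0$. Hence $\Lambda=0$, although almost every portfolio has a return density.

**Two Salem assets.** For $0<s'<s<1$, there is a probability measure on a compact set of dimension $s$ whose Fourier transform is $O(|t|^{-s'/2})$ [13]. Take independent positive returns of this kind, again with dimensions $\frac12$ and $\frac{\log2}{\log3}$, whose decay exponents sum to more than $\frac12$. Every interior portfolio has a square-integrable characteristic function, and hence a density. Thus $\Lambda=1$, although both assets are singular.

The last two markets have assets of the same dimensions, and in both almost every portfolio has a density. Their losses lie at opposite extremes.

### 5.2 The bandwidth threshold

Let returns be i.i.d. copies of $Y=(R,r)$, where $r>0$ is constant and $R$ has a density with compact support in $(0,\infty)^k$, $k=d-1$. Given independent observations $R_1,\dots,R_N$, the *smoothed bootstrap* draws each period's risky return independently as $R_I+h_NU$. Here $I$ is uniform on $\{1,\dots,N\}$, $U$ is independent and uniform on the Euclidean unit ball, and the deterministic bandwidths satisfy $0\le h_N\to0$.

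For large $N$, all returns lie in a fixed compact set $\mathcal K\subset(0,\infty)^d$. A subscript $N$ denotes a value computed exactly under the resampling law.

**Theorem 5.1.** *The following statements hold almost surely.*

*(i) If $Nh_N\to\infty$, then $V_N^{\rm fb}(H)\to V^{\rm fb}(H)$, uniformly over $|H|\le1$.*

*(ii) If $Nh_N\to0$, then $V_N^{\rm fb}(H)\to V^{\rm hist}(H)$ for every objective $H$. If $h_N=0$ and $n_N/N\to\infty$, then also $V_N^{(n_N)}(H)\to V^{\rm hist}(H)$.*

*(iii) Suppose $\liminf Nh_N<\infty$. Suppose also that $w_0$ is large enough that $X_1,X_2>q_{\max}$ for all strategies and all returns in $\mathcal K$. Then there is a nonrandom objective $H$ with $\limsup V_N^{\rm fb}(H)>V^{\rm fb}(H)$.*

A proof is given in Appendix B. By Theorem 4.4, the limits in (i) and (ii) can differ by almost the entire range of $H$ when $w_0$ is large.

## 6 Conclusion and future work

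A noiseless withdrawal allows a feedback policy to store its history in current wealth. The singular part of the next return preserves this record, while the absolutely continuous part erases its fine detail. This gives an exact worst-case loss and a resampling threshold that does not depend on the number of assets.

Our results concern global optima, and we do not claim that gradient training finds the coding policies. Open problems include the loss for specific criteria such as drawdown, the exact loss for serially dependent returns, and the limiting value when $Nh_N$ tends to a positive constant.

## Appendix A. Proof of Lemma 3.1

Consider each of the finitely many decision rules, together with the law of its input under the given strategy. By Lusin's theorem, the rule is continuous on a compact set of probability arbitrarily close to one. Extend it by Tietze's theorem and project onto $[0,1]$ or $\Delta$. Whenever all the original inputs lie in these compact sets, the new and old paths coincide by induction. This proves (a). Applied to $u(t_m,\cdot)$ and $p(t_m,\cdot)$, it also reduces (b) to continuous feedback rules.

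Mix such rules, with a small weight, with the centers of $[0,1]$ and $\Delta$. Their logits and componentwise logarithms are then continuous, and extend continuously in time. Sigmoid networks of any fixed depth approximate continuous functions uniformly on compact sets [5]. We thus obtain NN policies converging locally uniformly to the given rules. By induction in (2.1), their performance vectors converge for every realization of the returns. This proves (b). The last assertion follows because $H$ is bounded and continuous and the network classes are nested. ∎

## Appendix B. Proof of Theorem 5.1

Almost surely, the resampling laws converge weakly to the law of $Y$. We also use McDiarmid's inequality [8] in the following form. If changing one observation changes a statistic $T$ by at most $2/N$, then
$$\mathbb P(|T-\mathbb ET|>t)\le2e^{-Nt^2/2}.\tag{B.1}$$
Write $h=h_N$.

### B.1 Proof of (i)

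Let $K$ be the density of the first coordinate of $U$. It is bounded, compactly supported and of bounded variation. For a Euclidean unit vector $e$, let $f_e$ be the density of $\langle e,R\rangle$. Its resampled counterpart is
$$f_{N,e}(x)=\frac1{Nh}\sum_{i=1}^NK\Big(\frac{x-\langle e,R_i\rangle}h\Big).$$
Projection contracts total variation. Hence $\sup_e\|\mathbb Ef_{N,e}-f_e\|_{L^1}$ is at most the total variation distance between the laws of $R+hU$ and $R$, which tends to zero.

Put $T_N(e)=\|f_{N,e}-\mathbb Ef_{N,e}\|_{L^1}$. All supports lie in a fixed interval, so the Cauchy–Schwarz inequality gives, uniformly in $e$,
$$\mathbb ET_N(e)\le C\Big(\int\operatorname{Var}f_{N,e}(x)\,dx\Big)^{1/2}\le C'(Nh)^{-1/2}.$$
Since $K$ has bounded variation and $R$ is bounded, $T_N$ is Lipschitz in $e$ with constant $O(1/h)=O(N)$. Apply (B.1) on an $N^{-2}$-net of the sphere with $O(N^{2k})$ points. The Borel–Cantelli lemma gives $\sup_eT_N(e)\to0$. Hence $D_N:=\sup_e\|f_{N,e}-f_e\|_{L^1}\to0$ almost surely.

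Each wealth transition is either deterministic or an affine image of some $\langle e,R\rangle$. Replacing the $M$ transition kernels one at a time changes $\mathbb EH$ by at most $MD_N$, for every feedback policy and every $|H|\le1$. ∎

### B.2 Proof of (ii)

*Upper bound.* The history-dependent value is given by dynamic programming on the record of past wealth and decisions [1]. Each step integrates a continuous function against the return law and maximizes over a compact action set. On $\mathcal K$, weak convergence is uniform over bounded equicontinuous families. By backward induction, the value functions are continuous and converge uniformly on compact sets. Thus
$$V_N^{\rm fb}(H)\le V_N^{\rm hist}(H)\to V^{\rm hist}(H).$$

*Lower bound.* By Lemma 3.1(a), there is a continuous strategy $\sigma$ that is nearly optimal under the true law. Since $S^\sigma$ is continuous in the returns, its resampled value converges to its true value.

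Fix $\varepsilon$ and a bound $B\ge1$ for $\mathcal K$, and take $\theta$ from Lemma 4.1. Every resampled portfolio return is carried by $N$ intervals of length at most $2h$, bounded away from zero. Their $\lambda$-measure is $O(Nh)$. For large $N$, condition (4.1) therefore holds for every $p$ with $s_m=1$. Lemma 4.1 and the uniform continuity of $H$ on the bounded set of reachable performance vectors give $\liminf V_N^{\rm fb}(H)\ge V^{\rm hist}(H)$.

*Network width.* Let $h=0$. In the proof of Lemma 4.1, choose every $p_v$ in the interior of $\Delta$. Let each $C_v$, including $C_\varnothing$, be the set of at most $N$ possible values of $\langle p_v,Y\rangle$. The proof uses the withdrawal rule at no more than $n_0N+1$ inputs, where $0<u<1$, and the allocation rule at no more than $n_0$ inputs. Any feedback policy agreeing at these inputs satisfies the same bound.

One hidden layer of $j$ sigmoid units interpolates arbitrary scalar data at $j$ distinct points [11, Thm. 5.1]. For greater depth, let the earlier layers compute a scalar function that is injective on these points. Interpolating the logits and logarithms therefore needs width at most $\max(n_0N+1,dn_0)$. Since $n_0$ does not depend on $N$, the claim follows. ∎

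### B.3 Proof of (iii)

**Step 1: Small shifts remain detectable.** Pass to a subsequence with $Nh\le c_0$. Let $P$ be the law of the first risky return, $f$ its density, and $P_N$ its resampled law. The measure $P_N$ is carried by intervals of radius $h$ around the observations, so
$$\mathbb E\|P_N-P\|\ge\int f(x)\big(1-P([x-h,x+h])\big)^N dx .$$
By Lebesgue differentiation and Fatou's lemma, the lower limit of the right side is at least $\gamma:=\int fe^{-2c_0f}>0$. By (B.1) and the Borel–Cantelli lemma, $\liminf\|P_N-P\|\ge\gamma$ almost surely.

Let $\omega$ be the uniform law on $[0,\eta']$. For small $\eta'$, we have $\|P*\omega-P\|\le\gamma/4$. Weak convergence and Scheffé's lemma give $\|P_N*\omega-P*\omega\|\to0$. Hence $\|P_N-P_N*\omega\|\ge\gamma/2$ eventually. By convexity of the norm, for every $\eta'>0$ and all large $N$ there is $s_N\in(0,\eta']$ with
$$\|P_N-P_N*\delta_{s_N}\|\ge\gamma/2.\tag{B.2}$$

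**Step 2: A one-bit recall test.** Let $e_1,\dots,e_d$ be the coordinate vectors. Put $\bar A_0=(w_0-q_{\min})e_1$ and $\bar X=\langle\bar A_0,Y_1\rangle$. Choose $x^\circ$ in the support of $\bar X$, and put $\bar z=x^\circ-(q_{\min}+q_{\max})/2>0$.

Since $\bar X$ has no atoms, there is a continuous function $g$ with $|g|\le1$, vanishing outside $(x^\circ-Q/4,x^\circ+Q/4)$, such that
$$\mathbb Eg(\bar X)=0,\qquad m_0:=\mathbb E|g(\bar X)|>0.$$
Let $\chi$ be continuous with $|\chi|\le1$, $\chi(q_{\min})=-1$ and $\chi(q_{\max})=1$. Let $\psi_\eta$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $\{|A|\le\eta\}$ and to $0$ on $\{|A|\ge2\eta\}$. Set
$$H=\psi_\eta(A_0-\bar A_0)\,\psi_\eta(A_1-\bar ze_1)\,\big(|g(X_1)|+g(X_1)\chi(q_2)\big).$$

**Step 3: The true law.** The law of $\langle A,Y\rangle$ is continuous in total variation at $A=\bar ze_1$. Indeed, it is the first marginal of an invertible affine image of $R$, and invertible affine maps act continuously on $L^1$ densities.

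Fix a feedback policy, and let $\bar\chi\in[-1,1]$ be the mean of $\chi(q_2)$ when $X_2$ is distributed as $\bar zR^{(1)}$. Wherever the cutoffs are nonzero, $\mathbb E[\chi(q_2)\mid X_1]=\bar\chi+o(1)$ as $\eta\to0$, uniformly over policies. We may assume $|A_0-\bar A_0|\le2\eta$. Since $|g|+\bar\chi g\ge0$,
$$\mathbb EH\le\mathbb E\big[|g(X_1)|+\bar\chi g(X_1)\big]+o(1)=m_0+o(1).$$
Fix $\eta<Q/4$ so small that $V^{\rm fb}(H)\le m_0(1+\gamma/8)$.

**Step 4: The resampling law.** Use (B.2) with $\eta'=\eta r/\bar z$. Hold $\bar A_0$ at $t_0$. At $t_1$, hold $\bar ze_1$ if $g(X_1)>0$, and hold $\bar ze_1+(\bar zs_N/r)e_d$ if $g(X_1)<0$. The required withdrawals are admissible. The two post-withdrawal wealth levels differ, so these decisions can be made by a feedback policy. Both cutoffs equal one.

In the two cases, $X_2/\bar z$ has law $P_N$ and $P_N*\delta_{s_N}$, respectively. Withdraw $q_{\max}$ when $X_2/\bar z$ lies in the positive set of a Hahn decomposition of their difference, and withdraw $q_{\min}$ otherwise. The resampled means of $g_+(X_1)$ and $g_-(X_1)$ both tend to $m_0/2$. By (B.2),
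$$V_N^{\rm fb}(H)\ge m_0(1+\gamma/4)-o(1)$$
along the subsequence. Together with Step 3, this proves (iii). ∎
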